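# Matching the Optimal Linear Control Variate for Every Finite-Variance Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear combination of $p$ control variates is perfect, the regression estimator returns the exact mean after a number of replications that has an exponential tail. We ask what remains of this when the controls are imperfect. Let $\sigma^2$ be the variance obtained with the unknown optimal coefficients. Can a single procedure, which sees only i.i.d. replications, have mean squared error at most $K\sigma^2$ for every distribution with finite second moments and linearly independent controls? It can, and if bias is allowed then its runlength $T$ can still have an exponential tail. We also give an exactly unbiased procedure with $K=1$ and $P(T>t)\sim p/t$. The heavy tail is unavoidable: every unbiased procedure with such a guarantee has infinite expected runlength under every one of these distributions. We determine the infimum of $K\limsup_t tP(T>t)$ over unbiased procedures to within an additive 1. It is asymptotic to $\sqrt{p/\pi}$ as $p\to\infty$.

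## 1 Introduction

Let $X$ be a simulation output with unknown mean $\mu$, and let $C\in\mathbb R^p$ be a vector of controls with $EC=0$. A user who knew the best coefficient vector could average $n$ copies of $X-\theta^\top C$ and obtain an unbiased estimator with variance $\sigma^2/n$, where
$$\sigma^2=\min_\theta \operatorname{var}(X-\theta^\top C).$$
We ask whether a user who knows nothing about the distribution can be given the same guarantee, with no appeal to asymptotics.

The question comes from Proposition 2 of Kim and Henderson [2004]. They run the simulation until the first time $N$ at which the sample covariance matrix of the controls is nonsingular. They show that $N$ has an exponential tail, and that the regression estimator at time $N$ equals $\mu$ whenever $\sigma^2=0$. This is a nonasymptotic guarantee that needs only second moments, but it covers only perfect controls. Their adaptive estimators handle imperfect controls and are unbiased, but the variance results for them are asymptotic. We would like one procedure with both sets of properties.

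To be precise, let $\mathcal Q$ be the set of laws of $(X,C)$ with finite second moments and nonsingular $\Lambda=\operatorname{cov}(C,C)$. Let $\mathcal P$ consist of the laws in $\mathcal Q$ with $EC=0$. A *procedure* reads i.i.d. pairs $(X_i,C_i)$ and independent uniform variables $U_i$, which together generate a filtration $(\mathcal F_t)$. It halts at a stopping time $T$ and returns an $\mathcal F_T$-measurable number $\hat\mu$. It may depend on $p$, but not on the law. We call it *$K$-accurate* if
$$T<\infty \text{ a.s.}\quad\text{and}\quad E(\hat\mu-\mu)^2\le K\sigma^2\qquad\text{for every }P\in\mathcal P,$$
and *unbiased* if $E\hat\mu=\mu$ for every $P\in\mathcal P$. Applying a $K$-accurate procedure to the means of batches of size $n$ gives a $K/n$-accurate one, so it is enough to attain some constant $K$.

Our first procedure stops the ordinary regression estimator once the controls look roughly centered. It is 16-accurate and its runlength has an exponential tail, but it may be biased. Our second procedure stops at random and returns a weighted combination of regression residuals. It is unbiased and 1-accurate, and $P(T>t)\sim p/t$.

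We then show that unbiasedness forces a tail of this order. Let
$$c_p=E(\chi_p^2-p)^+,$$
so that $c_p\sim\sqrt{p/\pi}$ by the central limit theorem. Every unbiased $K$-accurate procedure has $\limsup_t tP(T>t)\ge c_p/K$ for every $P\in\mathcal P$, and hence $ET=\infty$. This holds even when $(X,C)$ happens to be normal or bounded. A third procedure attains the bound with $c_p+1$ in place of $c_p$.

The regression estimator is well known to be asymptotically as good as the optimal control [Glynn and Szechtman, 2002]. Lavenberg and Welch [1981] give its exact variance for normal data. Nelson [1990] and Avramidis and Wilson [1993] remove its bias by splitting the sample. Leluc et al. [2021] prove finite-sample bounds for bounded controls and sub-Gaussian residuals, once the sample size exceeds a threshold that depends on the law. Mani et al. [2026] compute the exact variance of a split estimator with one control of known variance, and the excess over $\sigma^2/n$ involves fourth moments.

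The closest guarantees to ours are those of Ermakov and Zolotukhin [1960] and Dereziński et al. [2022]. They obtain unbiased least squares estimators, with error controlled by the optimal residual, under second moments alone. Their samples come from determinantal designs built from the law of the regressors. Dereziński et al. can generate such designs from i.i.d. draws, at a cost governed by a condition number of that law. We assume no information of this kind, and we know of no earlier $K$-accurate procedure, or lower bound on its runlength, in this setting.

Section 2 gives two examples that show where the difficulty lies, and Section 3 develops the identity on which our procedures rest. Section 4 treats the biased case and Section 5 the unbiased one. We prove the lower bound in Section 6 and nearly match it in Section 7. Section 8 discusses limitations, and two technical proofs are deferred to the appendix.

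Throughout, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $E[Y;B]=E[Y I(B)]$.

## 2 Motivating Examples

Let $\Lambda_t$ be the sample covariance matrix of $C_1,\dots,C_t$, with divisor $t$. When $\Lambda_t$ is nonsingular, let $\mu_t$ be the regression estimator, i.e., the intercept in the least squares fit of the $X_i$ on the $C_i$. The exactness of $\mu_N$ does not survive a small perturbation.

**Example 1** Let $X=\mu+\theta^\top C+\sigma\varepsilon$, where $(C,\varepsilon)$ is standard normal in $\mathbb R^{p+1}$. Then $N=p+1$. Given the controls, $\mu_N-\mu$ is centered normal with variance $\sigma^2/\|a\|^2$, where $a$ is the projection of $(1,\dots,1)^\top$ on a uniformly distributed line in $\mathbb R^{p+1}$. The density of $\|a\|$ is positive at 0, so $E|\mu_N-\mu|=\infty$ for every $\sigma>0$.

No fixed runlength repairs this for all laws.

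**Example 2** Let $p=1$. With probability $1-\epsilon$, let $X=0$ and let $C$ be normal with mean $m$ and variance 1. With probability $\epsilon$, let $C=-(1-\epsilon)m/\epsilon$ and $X=s(m-C)$. Then $EC=0$, $\mu=sm$ and $\sigma^2\le\operatorname{var}(X+sC)\le s^2$. When $\epsilon$ is small, a run of fixed length almost certainly contains no information about $s$. Since $m$ is arbitrary, the error cannot be bounded by a fixed multiple of $\sigma$.

A procedure must therefore keep running while the controls appear to have nonzero mean, because this signals a rare event that has not yet been seen.

## 3 Preliminaries

For a sample of size $t$, let $H$ be the orthogonal projection of $\mathbb R^t$ onto $\{(\theta^\top C_i)_{i\le t}:\theta\in\mathbb R^p\}$. No intercept is included. The diagonal entries $h_i=H_{ii}$ are the *leverages*. We regress both the vector of ones $\mathbf 1$ and the vector of outputs $\mathbf X$ on the controls, and set
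$$a=(I-H)\mathbf 1,\qquad e=(I-H)\mathbf X,\qquad r_i=(a_i,e_i)^\top,\qquad R_t=\sum_{i=1}^t r_ir_i^\top .$$
Let $M_t=R_t/t$ and $M_0=0$. For $u\in\mathbb R^2$,
$$u^\top R_tu=\min_\theta\sum_{i=1}^t(u_1+u_2X_i-\theta^\top C_i)^2. \tag{1}$$
Define $W_t=\mathbf 1^\top H\mathbf 1=t-R_t(1,1)\in[0,t]$. When $\Lambda_t$ is nonsingular, let $D_t=\bar C_t^\top\Lambda_t^{-1}\bar C_t$, where $\bar C_t$ is the sample mean. Standard least squares algebra then gives
$$M_t(1,1)=\frac1{1+D_t},\qquad \mu_t=\frac{M_t(1,2)}{M_t(1,1)}. \tag{2}$$

A *symmetric statistic* is a sequence $v=(v_t)$ in which $v_t$ is a symmetric function of the first $t$ observations. Let $v_t^{(i)}$ be $v_{t-1}$ evaluated on those observations with the $i$th deleted, and put
$$\tilde v_t=\frac1t\sum_{i=1}^t v_t^{(i)},\qquad \mathcal Dv_t=\sum_{i=1}^t v_t^{(i)}-(t-1)v_t .$$
Let $\mathcal E_t$ be the $\sigma$-field generated by the unordered first $t$ observations and by all later observations. These $\sigma$-fields decrease, and $E[v_{t-1}\mid\mathcal E_t]=\tilde v_t$ by exchangeability. If $V_t=v_t/t$, then for $t\ge2$
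$$\tilde V_t-V_t=\frac{\mathcal Dv_t}{t(t-1)}. \tag{3}$$

Finally, let $\omega_i=h_i/(1-h_i)$ if $h_i<1$ and $\omega_i=0$ if $h_i=1$. Define
$$\Gamma_t=\sum_{i=1}^t\omega_ir_ir_i^\top,\qquad A_t=\Gamma_t(1,1),\qquad \Delta_1=M_1,\qquad \Delta_t=\frac{\Gamma_t}{t(t-1)}\quad(t\ge2).$$
The expected optimal value of a sample average approximation increases with the sample size [Mak et al., 1999]. The next lemma is a matrix form of this fact, with explicit increments.

**Lemma 1**

*(i) For $t\ge2$, $\mathcal DR_t=-\Gamma_t$ and $\mathcal DW_t=A_t$. For $t\ge1$, $M_t-\tilde M_t=\Delta_t\succeq0$.*

*(ii) Under any law in $\mathcal Q$, $EM_t=\sum_{j\le t}E\Delta_j$ increases to a matrix $M_\infty$ with $M_\infty(1,1)=1/(1+d^2)$, where $d^2=(EC)^\top\Lambda^{-1}EC$. Under any law in $\mathcal P$,*
$$M_\infty=\begin{bmatrix}1&\mu\\ \mu&\mu^2+\sigma^2\end{bmatrix}. \tag{4}$$

**Proof.** Deleting observation $i$ from (1) has the same effect as adding the $i$th unit vector as a regressor. The component of that vector orthogonal to the range of $H$ has squared length $1-h_i$. This gives the usual deletion formula [Cook and Weisberg, 1982]
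$$R_t^{(i)}=R_t-\frac{r_ir_i^\top}{1-h_i}=R_t-(1+\omega_i)r_ir_i^\top \tag{5}$$
when $h_i<1$. When $h_i=1$ we have $r_i=0$ and $R_t^{(i)}=R_t$, so the last expression in (5) is still valid. Summing over $i$ gives $\mathcal DR_t=-\Gamma_t$. The rest of (i) follows from (3) and the fact that $\mathcal D$ annihilates the statistic $v_t=t$.

By (1) and the strong law, $u^\top M_tu$ converges a.s. to $\min_\theta E(u_1+u_2X-\theta^\top C)^2$. It is dominated by the uniformly integrable averages $t^{-1}\sum_i(u_1+u_2X_i)^2$, so the expectations converge too. The minimum is $1/(1+d^2)$ when $u=(1,0)^\top$, and it is $(u_1+u_2\mu)^2+u_2^2\sigma^2$ when $EC=0$. ■

**Lemma 2** *Under any law in $\mathcal P$, $\operatorname{rank}H\to p$ and $\max_ih_i\to0$ a.s. Moreover $W_t\Rightarrow\chi_p^2$, and $(W_t)$ is uniformly integrable.*

**Proof.** We have $\Sigma_t=t^{-1}\sum_iC_iC_i^\top\to\Lambda$ and $\max_{i\le t}\|C_i\|^2/t\to0$ a.s. For large $t$, $h_i=C_i^\top\Sigma_t^{-1}C_i/t$ and $W_t=t\bar C_t^\top\Sigma_t^{-1}\bar C_t$. This gives the three limits. Next,
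$$W_t\le 2t\,\bar C_t^\top\Lambda^{-1}\bar C_t+t\,I(\Sigma_t\not\succeq\Lambda/2).$$
The first term has mean $2p$, as does its weak limit, so it is uniformly integrable. For the second, choose $\ell$ with $E[CC^\top;\|C\|\le\ell]\succeq3\Lambda/4$. Hoeffding's inequality for the entries of the truncated sum shows that $P(\Sigma_t\not\succeq\Lambda/2)$ decays exponentially. ■

## 4 The Biased Case

We first show that the regression estimator satisfies a maximal inequality whose constant depends on neither the law nor $p$. The proof uses Burkholder's method of special functions; see Osękowski [2012].

**Proposition 3** *For every law in $\mathcal P$,*
$$E\sup_{t\ge N}\left(\frac{\mu_t-\mu}{1+D_t}\right)^2\le4\sigma^2 .$$

**Proof.** By shifting $X$ we may take $\mu=0$. In view of (2), it suffices to bound $E\max_{t\le n}M_t(1,2)^2$ for each $n$. For $M\succeq0$ and $z\ge0$ let
$$\Phi(M,z)=z^2+z^2M(1,1)-4z|M(1,2)|+4M(2,2).$$
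Then $\Phi(M,z)-z^2$ is the smaller of the two numbers $(z,\pm2)M(z,\pm2)^\top$. So $\Phi(M,z)\ge z^2$, and $\Phi$ is concave and nondecreasing in $M$. If $M(1,1)\le1$ and $z'=|M(1,2)|>z$, then
$$\Phi(M,z')-\Phi(M,z)\le2(z'^2-z^2)-4(z'-z)z'\le0. \tag{6}$$

Let $z_t=\max_{t\le j\le n}|M_j(1,2)|$ and $z_{n+1}=0$. These are square integrable because $M_j(1,2)^2\le M_j(2,2)$. For $t<n$, $z_{t+1}$ is $\mathcal E_{t+1}$-measurable, and $E[M_t\mid\mathcal E_{t+1}]\preceq M_{t+1}$ by Lemma 1. Hence (6) and Jensen's inequality give
$$E\Phi(M_t,z_t)\le E\Phi(M_t,z_{t+1})\le E\Phi(M_{t+1},z_{t+1}).$$
Iterating, and using (6) once more, we find that $Ez_1^2\le E\Phi(M_n,0)=4EM_n(2,2)\le4\sigma^2$. ■

**Theorem 4** *Let $T_0=\inf\{t\ge N:D_t\le1\}$. The procedure that returns $\mu_{T_0}$ is 16-accurate, and $T_0$ has an exponentially decaying tail under every law in $\mathcal P$.*

**Proof.** Choose $k$ with $EM_k(1,1)\ge3/4$. By (1), $M_{jk}(1,1)$ is at least the average of the values of $M_k(1,1)$ on $j$ disjoint blocks of $k$ observations. Hoeffding's inequality gives
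$$P(T_0>jk)\le P(N>jk)+P(M_{jk}(1,1)<1/2)\le P(N>jk)+e^{-j/8}.$$
The time $N$ depends only on the controls, and it has an exponential tail by Kim and Henderson [2004, Proposition 2]. This proves the tail bound. The error bound follows from Proposition 3, since $1+D_{T_0}\le2$. ■

## 5 An Unbiased Procedure

Lemma 1 shows that for laws in $\mathcal P$,
$$1=\sum_tE\Delta_t(1,1)\qquad\text{and}\qquad\mu=\sum_tE\Delta_t(1,2).$$
A series can be estimated without bias by selecting one term at random and dividing it by its selection probability; see McLeish [2011], Rhee and Glynn [2015] and Blanchet and Glynn [2015] for this idea and its variants. Here we let the first series supply the selection probabilities for the second. These probabilities depend on the data, so we need a way to realize them with a stopping time. The following device adapts the Bernoulli factory constructions of Nacu and Peres [2005] and Łatuszyński et al. [2011].

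**Lemma 5** *Let $V$ be a nonnegative symmetric statistic with $V_0=1$ and $\pi_t=\tilde V_t-V_t\ge0$ for all $t\ge1$. Let $T$ be the first $t$ with $U_t\le\pi_t/\tilde V_t$, where $0/0=1$. Then under any law, for $t\ge1$,*
$$P(T>t\mid\mathcal E_t)=V_t\qquad\text{and}\qquad P(T=t\mid\mathcal E_t)=\pi_t .$$

**Proof.** By induction and the tower property, $P(T>t-1\mid\mathcal E_t)=E[V_{t-1}\mid\mathcal E_t]=\tilde V_t$. The ratio $\pi_t/\tilde V_t$ is $\mathcal E_t$-measurable, and $U_t$ is independent of the data and the earlier uniforms. Both claims follow. ■

We take $V_t=1-M_t(1,1)=W_t/t$. Then $\pi_t=\Delta_t(1,1)$, and we return $\Delta_T(1,2)/\Delta_T(1,1)$. Written out, the procedure is as follows.

> **Randomized Regression**
>
> Generate $(X_1,C_1)$. If $C_1=0$, stop and return $X_1$.
>
> For $t=2,3,\dots$
>
> - Generate $(X_t,C_t)$, and compute $a$, $e$, $\omega$, $W_t$ and $A_t$ from all $t$ observations.
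> - With probability $A_t/(A_t+(t-1)W_t)$, stop and return
> $$\hat\mu=\frac{\sum_i\omega_ia_ie_i}{\sum_i\omega_ia_i^2}.$$

By Lemma 5, a zero denominator is met with probability zero.

**Theorem 6** *Randomized regression is unbiased and 1-accurate, and $tP(T>t)\to p$ for every $P\in\mathcal P$. For every $Q\in\mathcal Q$, $Q(T=\infty)=d^2/(1+d^2)$.*

**Proof.** Under any law, Lemma 5 shows that $\{T>t\}$ has probability $1-EM_t(1,1)=EW_t/t$. The claims about $T$ follow from Lemmas 1 and 2.

Now fix $P\in\mathcal P$ and let $u=(-\mu,1)^\top$. Since $\Delta_t\succeq0$,
$$(\Delta_t(1,2)-\mu\Delta_t(1,1))^2\le\Delta_t(1,1)\;u^\top\Delta_tu .$$
The matrix $\Delta_t$ is $\mathcal E_t$-measurable, so Lemma 5 and (4) give
$$E(\hat\mu-\mu)^2=\sum_tE\left[\frac{(\Delta_t(1,2)-\mu\Delta_t(1,1))^2}{\Delta_t(1,1)};\ \Delta_t(1,1)>0\right]\le u^\top M_\infty u=\sigma^2 .$$
In particular $\hat\mu$ is integrable. Since $\Delta_t(1,2)=0$ whenever $\Delta_t(1,1)=0$, we obtain $E\hat\mu=\sum_tE\Delta_t(1,2)=\mu$. ■

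**Remark 1** If $C$ has a density and is symmetric about 0, then changing the sign of one $C_i$ shows that the off-diagonal entries of $H$ have mean zero. In that case $P(T>t)=p/t$ exactly, for all $t\ge p$.

## 6 A Lower Bound on the Runlength

An unbiased $K$-accurate procedure must sometimes run forever when the controls are not centered. We show this by hiding a rare event, as in Example 2. The idea goes back to Bahadur and Savage [1956].

**Proposition 7** *For any unbiased $K$-accurate procedure and any $Q\in\mathcal Q$,*
$$Q(T=\infty)\ge\frac{d^2}{K+d^2}.$$

**Proof.** Let $m=E_QC$, which we may assume is nonzero. Put $\theta=-s\Lambda^{-1}m$. Under $Q$, as $s\to\infty$, the variable $X-\theta^\top C$ has mean $\alpha_s=sd^2+O(1)$ and variance $\beta_s=s^2d^2+O(s)$.

Let $P_\epsilon$ be the mixture that gives weight $1-\epsilon$ to $Q$ and weight $\epsilon$ to the point $(\alpha_s+\theta^\top c,\,c)$, where $c=-(1-\epsilon)m/\epsilon$. Then $P_\epsilon\in\mathcal P$, with $\mu=\alpha_s$ and $\sigma^2\le\beta_s$.

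The event $B_t=\{T\le t,\ \hat\mu\le t\}$ belongs to $\mathcal F_t$. When $\alpha_s>t$, Cantelli's inequality gives
$$(1-\epsilon)^tQ(B_t)\le P_\epsilon(B_t)\le\frac{K\beta_s}{K\beta_s+(\alpha_s-t)^2}.$$
Let $\epsilon\to0$, then $s\to\infty$, and then $t\to\infty$. This gives $Q(T<\infty)\le K/(K+d^2)$. ■

By Theorem 6, randomized regression attains this bound with $K=1$ for every $Q$ simultaneously.

**Remark 2** For a biased procedure, Chebyshev's inequality replaces Cantelli's and gives only $Q(T<\infty)\le K/d^2$. This is no constraint when $d$ is small, which explains the difference between Theorems 4 and 6.

A law with $d$ of order $t^{-1/2}$ is hard to distinguish from a centered law in $t$ steps. Proposition 7 therefore suggests that $P(T>t)$ is at least of order $1/t$. To obtain the constant we need an integrability bound, which is proved in the appendix.

**Lemma 8** *Let $\xi$ be a bounded $\mathbb R^p$-valued function of $(X,C)$ with mean zero, and let $Z_t=t^{-1/2}\sum_{i\le t}\xi_i$. If $T$ is a stopping time with $\sup_ttP(T>t)<\infty$, then for every $x>0$,*
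$$\sup_t\,tE[e^{x\|Z_t\|};T>t]<\infty .$$

**Theorem 9** *For any unbiased $K$-accurate procedure and any $P\in\mathcal P$,*
$$\limsup_{t\to\infty}\,tP(T>t)\ge c_p/K .$$
*In particular, $ET=\infty$.*

The proof views a random walk in logarithmic time as an Ornstein–Uhlenbeck process, as in Breiman's [1967] study of square-root boundaries.

**Proof.** We may assume that $tP(T>t)$ is bounded. Fix $\beta\in(0,1/K)$.

*Step 1: Change of measure.* Obtain $\xi$ from $C\,I(\|C\|\le\ell)$ by subtracting its mean and multiplying by the inverse square root of its covariance matrix. Then $J=E[C\xi^\top]\to\Lambda^{1/2}$ as $\ell\to\infty$. For $\delta\in\mathbb R^p$, let $Q_\delta\in\mathcal Q$ have density $e^{\delta^\top\xi}/Ee^{\delta^\top\xi}$ with respect to $P$. As $\delta\to0$, this law has
$$d^2=\delta^\top J^\top\Lambda^{-1}J\delta+o(\|\delta\|^2).$$
Fix $\ell$ large. Proposition 7 then gives $Q_\delta(T>t)\ge\beta\|\delta\|^2$ for all $t$ and all small $\delta$. Taking $\delta=\tau/\sqrt t$, with $Z_t$ as in Lemma 8, we get
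$$\liminf_{t\to\infty}\,tE\big[e^{\tau^\top Z_t-\|\tau\|^2/2};T>t\big]\ge\beta\|\tau\|^2\qquad(\tau\in\mathbb R^p). \tag{7}$$

*Step 2: A limiting measure.* Define measures on $\mathbb R^p$ by
$$\nu_n(\cdot)=\frac1{\log n}\sum_{t=1}^nP(T>t,\ Z_t\in\cdot).$$
By Lemma 8, each exponential moment of $\nu_n$ is bounded in $n$. So a subsequence converges weakly, together with all exponential moments, to a finite measure $\nu$. We have $\nu(\mathbb R^p)\le\limsup_ttP(T>t)$, and by (7),
$$\int e^{\tau^\top z-\|\tau\|^2/2}\,\nu(dz)\ge\beta\|\tau\|^2 . \tag{8}$$

Let $F\ge0$ be smooth with compact support, and define
$$\mathcal LF(z)=F(z)+\frac12\sum_{j=1}^p\big(\partial_j^2F(z)-z_j\partial_jF(z)\big).$$
Since $\xi$ is bounded and has identity covariance, Taylor's theorem gives
$$E[(t+1)F(Z_{t+1})\mid\mathcal F_t]=tF(Z_t)+\mathcal LF(Z_t)+O(t^{-1/2}),$$
uniformly in $Z_t$. Let $q_t=tE[F(Z_t);T>t]\ge0$. Because $\{T>t+1\}\subseteq\{T>t\}$,
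$$q_{t+1}\le q_t+E[\mathcal LF(Z_t);T>t]+O(t^{-3/2}).$$
Summing over $t\le n$, dividing by $\log n$ and passing to the limit, we obtain
$$\int\mathcal LF\,d\nu\ge0 . \tag{9}$$
Averaging $\nu$ over the orthogonal group preserves its mass, the finiteness of its exponential moments, (8) and (9). We may therefore assume that $\nu$ is rotation invariant.

*Step 3: The mass of $\nu$.* Write $x=\|z\|$, and let $\bar\nu$ be the image of $\nu$ under $z\mapsto x$. Let $\gamma(x)\propto x^{p-1}e^{-x^2/2}$ be the density of the norm of a standard normal vector, and let $\psi(x)=x^2-p$. On radial functions $\mathcal LF=F+(\gamma F')'/(2\gamma)$, and $\mathcal L\psi=0$.

On $(\sqrt p,\infty)$ introduce a coordinate $s$ with $ds/dx=1/(\gamma\psi^2)$. For smooth $f\ge0$ with compact support in this interval,
$$\mathcal L(\psi f)=\frac{(\gamma\psi^2f')'}{2\gamma\psi}=\frac1{2\gamma^2\psi^3}\,\frac{d^2f}{ds^2}.$$
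By (9), the measure $\bar\nu/(\gamma^2\psi^3)$, written in the coordinate $s$, has a nonnegative second distributional derivative. It therefore equals $w\,ds$, where $w\ge0$ is convex in $s$. Equivalently,
$$\bar\nu(dx)=w\psi\gamma\,dx\qquad\text{on }(\sqrt p,\infty).$$

If $w$ were not nonincreasing, convexity would give $w\ge cs$ for some $c>0$ and all large $x$. Since $s\sim1/(x\gamma\psi^2)$ as $x\to\infty$, the density of $\bar\nu$ would then be at least a positive multiple of $x^{-3}$. This contradicts the finiteness of the exponential moments, so $w$ is nonincreasing.

Fix $x>\sqrt p$, and let $w(x)$ denote the value of $w$ at radius $x$. Outside the ball of radius $x$, the density of $\nu$ with respect to the standard normal law is at most $w(x)\|z\|^2$. So (8) yields
$$\beta\|\tau\|^2\le\nu(\mathbb R^p)\,e^{x\|\tau\|-\|\tau\|^2/2}+w(x)(p+\|\tau\|^2).$$
Letting $\|\tau\|\to\infty$ shows that $w(x)\ge\beta$. Hence
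$$\nu(\mathbb R^p)\ge\beta\int_{\sqrt p}^\infty\psi\gamma\,dx=\beta c_p .$$
Now let $\beta\uparrow1/K$. Finally, $ET<\infty$ would imply $tP(T>t)\to0$, which we have ruled out. ■

## 7 A Nearly Optimal Procedure

The tail constant of randomized regression is $p$, while the lower bound is of order $\sqrt p$. We now show that the lower bound has the right order and the right leading constant.

The proof of Theorem 9 suggests continuing with probability about $(W_t-p)^+/t$ rather than $W_t/t$. This reduces the selection probabilities by which we divide, and so it may inflate the variance. The next lemma shows that only observations of high leverage matter in this respect. For $\eta\in(0,1/2]$ write $\Gamma_t=\Gamma_t^{\rm lo}+\Gamma_t^{\rm hi}$, where $\Gamma_t^{\rm lo}$ contains the terms with $h_i\le\eta$. Split $A_t=A_t^{\rm lo}+A_t^{\rm hi}$ in the same way. The proof is in the appendix.

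**Lemma 10** *For every law in $\mathcal P$ and every $u\in\mathbb R^2$,*
$$\sum_{t\ge2}\frac{E\,u^\top\Gamma_t^{\rm lo}u}{t(t-1)}\le8\eta\,(1+\log(1/\eta))\;u^\top M_\infty u .$$

Fix $\delta\in(0,1)$. Choose $\eta$, and then $L$, so that
$$8\eta(1+\log(1/\eta))\le\delta^2,\qquad p/L\le\eta,\qquad 2p\sqrt{e^{p/\delta}/L}\le\delta\log2 . \tag{10}$$
Let $k_t=\operatorname{rank}H=\sum_ih_i$, $h_t^*=\max_ih_i$ and $\phi(x)=3+\log(2+x)$. Define the symmetric statistics
$$y_t=W_t-k_t+1+Lh_t^*,\qquad v_t=y_t^++\delta W_t+\delta\phi(W_t).$$
The term $Lh_t^*$ protects against influential observations. By Lemma 2 it vanishes in the limit under any fixed law in $\mathcal P$.

**Lemma 11** *For every sample of size $t\ge2$, $\mathcal Dv_t\ge A_t^{\rm hi}+\delta A_t^{\rm lo}$.*

**Proof.** We drop the subscript $t$. Deleting an observation cannot increase the rank, so $\mathcal Dk\le k$. Since
$$h_i=\max\Big\{(\theta^\top C_i)^2:\sum_j(\theta^\top C_j)^2\le1\Big\},$$
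deleting an observation cannot decrease the leverage of another. Hence $\mathcal Dh^*\ge h^{**}$, the second largest leverage. With $\mathcal D1=1$ and Lemma 1, this gives
$$\mathcal Dy\ge A-k+1+Lh^{**}. \tag{11}$$

Next let $g=H\mathbf 1$, so that $a_i=1-g_i$ and $\sum_ig_i=\sum_ig_i^2=W$. By (5),
$$W^{(i)}-W\ge a_i^2-1\ge b_i:=\max(-1,-2g_i).$$
We have $\sum_ib_i\ge-2W$ and $\sum_ib_i^2\le4W$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\mathcal D\phi(W)=\phi(W)+\sum_i\big[\phi(W^{(i)})-\phi(W)\big]\ge\phi(W)-\frac{2W}{2+W}-\frac{4W}{(2+W)^2}\ge\log(2+W). \tag{12}$$

Suppose that $y\le0$. Then $\mathcal D(y^+)\ge0$, so $\mathcal Dv\ge\delta A$. Also $h^*\le p/L\le\eta$, so $A^{\rm hi}=0$ and the claim holds.

Suppose that $y>0$. Then $\mathcal D(y^+)\ge\mathcal Dy$. By (11) and (12) it is enough to show that
$$A^{\rm lo}+Lh^{**}+\delta\log(2+W)\ge k-1 .$$
This is clear if $Lh^{**}\ge p$ or $W\ge e^{p/\delta}$. Otherwise, let $\sum'$ omit one index of largest leverage. All remaining leverages are at most $h^{**}\le\eta$, and $\sum'h_i^2\le ph^{**}$. By the Cauchy–Schwarz inequality and (10),
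$$A^{\rm lo}\ge{\sum}'h_i(1-2g_i)\ge k-1-2\sqrt{ph^{**}W}\ge k-1-\delta\log2 .$$
This completes the proof. ■

**Theorem 12** *For every $p$ and $\epsilon>0$ there is an unbiased $(1+\epsilon)$-accurate procedure such that, for every $P\in\mathcal P$,*
$$\limsup_{t\to\infty}\,tP(T>t)\le E(\chi_p^2-p+1)^++\epsilon .$$

**Proof.** Choose $t_0\ge2$ with $1+L+\delta\phi(t_0)\le\delta t_0$. Then $v_{t_0}\le W_{t_0}+2\delta t_0$. Set
$$V_t=1\quad(t<t_0),\qquad V_t=\frac{v_t}{(1+2\delta)t}\quad(t\ge t_0).$$
The increments $\pi_t=\tilde V_t-V_t$ vanish for $t<t_0$. By the choice of $t_0$, (3) and Lemma 11,
$$(1+2\delta)\pi_{t_0}\ge M_{t_0}(1,1),\qquad(1+2\delta)\pi_t\ge\frac{A_t^{\rm hi}+\delta A_t^{\rm lo}}{t(t-1)}\quad(t>t_0). \tag{13}$$
So Lemma 5 defines a stopping time $T_1$. Since $v_t$ is bounded by an affine function of $W_t$, Lemma 2 gives
$$(1+2\delta)\,tP(T_1>t)=Ev_t\to E(\chi_p^2-p+1)^++\delta p+\delta E\phi(\chi_p^2). \tag{14}$$

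The procedure has two stages. First run the procedure of Theorem 4 to obtain a pilot estimate $x$, and put $u=(-x,1)^\top$. Then take fresh observations until time $T_1$ and return
$$\hat\mu=x+\frac{G_{T_1}}{\pi_{T_1}},\qquad\text{where}\quad G_{t_0}=(1,0)M_{t_0}u,\quad G_t=(1,0)\Delta_tu\quad(t>t_0).$$

Condition on $x$. By (13) and the Cauchy–Schwarz inequality,
$$G_{t_0}^2\le(1+2\delta)\pi_{t_0}\,u^\top M_{t_0}u,\qquad G_t^2\le(1+2\delta)\pi_t\,\frac{u^\top(\Gamma_t^{\rm hi}+\delta^{-1}\Gamma_t^{\rm lo})u}{t(t-1)}\quad(t>t_0).$$
In particular $G_t=0$ whenever $\pi_t=0$. Lemmas 1, 5 and 10, together with (10), now give
$$E[(\hat\mu-x)^2\mid x]\le(1+2\delta)(1+\delta)\,u^\top M_\infty u\le(1+5\delta)\big(\sigma^2+(\mu-x)^2\big)$$
and
$$E[\hat\mu-x\mid x]=\sum_{t\ge t_0}E[G_t\mid x]=(1,0)M_\infty u=\mu-x .$$
Thus $\hat\mu$ is unbiased, and
$$\operatorname{var}\hat\mu\le(1+5\delta)\sigma^2+5\delta E(\mu-x)^2\le(1+85\delta)\sigma^2 .$$

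The total runlength is $T=T_0+T_1$, and $P(T>t)\le P(T_1>t-\sqrt t)+P(T_0>\sqrt t)$. The last term is $o(1/t)$ by Theorem 4. The result follows from (14) on taking $\delta$ small, depending only on $p$ and $\epsilon$. ■

Theorems 9 and 12 together give the following.

**Corollary 13** *Fix $P\in\mathcal P$. Let $\kappa$ be the infimum of $K\limsup_ttP(T>t)$ over all $K>0$ and all unbiased $K$-accurate procedures. Then*
$$c_p\le\kappa\le E(\chi_p^2-p+1)^+<c_p+1 .$$
*In particular, $\kappa\sim\sqrt{p/\pi}$ as $p\to\infty$, uniformly in $P$.*

## 8 Final Remarks

By batching, the variance $\sigma^2/n$ of the optimally controlled average can be guaranteed without bias for every law in $\mathcal P$. The best possible runlength tail is then of order $n\sqrt p/t$. If the same bound is required only of the mean squared error, an exponential tail is possible.

Randomized regression also applies to a nonlinear family of square-integrable, mean-zero controls $Y(\theta)$, as studied by Kim and Henderson [2004]. Take $C=(Y(\theta_1),\dots,Y(\theta_p))$ for any finite set of parameter values. The procedure uses the controls only through $H$, so linear dependence among them does no harm. The resulting estimator is unbiased, and its variance is at most $\min_j\operatorname{var}(X-Y(\theta_j))$.

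These results describe what can be guaranteed, and we do not claim that the procedures improve on ordinary regression for well-behaved problems. The tail limits hold for each fixed law, not uniformly over laws, and the constant $L$ in Section 7 is very large. We have also not closed the additive gap in Corollary 13. It arises in Lemma 11, where a single extreme observation can absorb one of the $p$ dimensions.

## Appendix: Additional Proofs

### Proof of Lemma 8

Since $e^{x\|z\|}\le\sum_je^{x\sqrt p|z_j|}$, we may assume that $\xi$ is scalar, with $|\xi|\le b$. Let $S_j=\sum_{i\le T\wedge j}\xi_i$, which is a martingale. Burkholder's inequality [Hall and Heyde, 1980, Theorem 2.10] bounds the fourth moment of a martingale by a universal constant times the second moment of its quadratic variation. Hence
$$ES_j^4=O\big(E(T\wedge j)^2\big)=O(j).$$
By the Cauchy–Schwarz inequality, $E[S_j^2;T>j]$ is bounded in $j$.

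Let $\lambda=x/\sqrt t$ and $\Psi(y)=\cosh y-1-y^2/2\ge0$. Below, $c$ denotes constants that do not depend on $j$ or $t$. We have $\Psi''(y)=\Psi(y)+y^2/2=2\sinh^2(y/2)$. The addition formula for $\sinh$ therefore gives
$$\Psi''(y+z)\le c\,(\Psi(y)+y^2+z^2)\qquad\text{for }|z|\le xb .$$
Put $m_j=E\Psi(\lambda S_j)$. By Taylor's theorem and the martingale property,
$$m_{j+1}\le m_j+c\lambda^2E\big[\Psi(\lambda S_j)+\lambda^2S_j^2+\lambda^2;\,T>j\big]\le(1+c\lambda^2)m_j+c\lambda^4 .$$
Since $m_0=0$, it follows that $m_t\le ct\lambda^4e^{cx^2}=O(1/t)$. Finally $e^{|y|}\le c(1+\Psi(y))$, so
$$E[e^{x|Z_t|};T>t]\le c\,(P(T>t)+m_t)=O(1/t).\qquad■$$

### Proof of Lemma 10

First hold a sample of size $t$ fixed. Let $z_i=u^\top r_i$ and $J_t=\sum_{i:h_i\le\eta}h_iz_i^2$. Form a subsample using independent Bernoulli($\eta$) indicators $I_1,\dots,I_t$, and let $R'$ be the matrix $R$ computed from it, with $R'=0$ if the subsample is empty. Define $\zeta=Hb$, where
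$$b_i=\frac{(I_i-\eta)\,z_i\,I(h_i\le\eta)}{2\eta}.$$
Since $\zeta$ lies in the range of $H$, (1) gives $u^\top R'u\le\sum_jI_j(z_j-\zeta_j)^2$.

Let $E'$ denote expectation over the indicators. By independence,
$$E'\sum_jI_jz_j^2=\eta\,u^\top R_tu,\qquad E'\sum_jI_jz_j\zeta_j=\frac{1-\eta}2J_t .$$
Also $E'[I_jb_ib_l]=0$ for $i\ne l$. Using $\sum_jH_{ji}^2=h_i$, we find that
$$E'\sum_jI_j\zeta_j^2=\frac{1-\eta}4\sum_{i:h_i\le\eta}z_i^2\Big(\sum_{j\ne i}H_{ji}^2+\frac{1-\eta}\eta h_i^2\Big)\le\frac{1-\eta}2J_t .$$
Therefore
$$E'\,u^\top R'u\le\eta\,u^\top R_tu-\frac{1-\eta}2J_t . \tag{15}$$

Now average over the sample. Let $m_k=E\,u^\top M_ku$, which increases to $u^\top M_\infty u$. Let $B_j$ be the number of successes in the first $j$ of a sequence of Bernoulli($\eta$) trials. Then
$$E\,u^\top R'u=E[B_tm_{B_t}]=\eta t\,Em_{1+B_{t-1}}.$$
Since $u^\top\Gamma_t^{\rm lo}u\le J_t/(1-\eta)$ and $\eta\le1/2$, (15) implies that
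$$E\,u^\top\Gamma_t^{\rm lo}u\le8\eta t\,(m_t-Em_{1+B_{t-1}})=8\eta t\sum_{k=1}^{t-1}(m_{k+1}-m_k)P(B_{t-1}<k).$$
Let $\tau_k$ be the time of the $k$th success, so that $\{B_j<k\}=\{\tau_k>j\}$ and $E\tau_k=k/\eta$. Dividing by $t(t-1)$ and summing, we get
$$\sum_{t\ge2}\frac{E\,u^\top\Gamma_t^{\rm lo}u}{t(t-1)}\le8\eta\sum_{k\ge1}(m_{k+1}-m_k)\,E\sum_{j=k}^{\tau_k-1}\frac1j .$$
The inner sum is at most $1+\log(\tau_k/k)$. By Jensen's inequality its expectation is at most $1+\log(1/\eta)$, and the outer sum telescopes. ■
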